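\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\id}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Rs}{\mathcal R^\star}
\newcommand{\Ri}{\mathcal R^{\mathrm{ind}}}
\newcommand{\dm}{\underline d}
\newcommand{\Vt}{V_{\mathrm{tr}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Every Pattern of\\ Arm-Dependent Delays and Side Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonstochastic online learning in which playing arm $j$ in round $t$ reveals the loss of arm $i$ after an arbitrary, possibly infinite, delay $d_t(j,i)$. This model contains experts and bandits with arm-dependent delays, all sequences of feedback graphs, and all delayed versions of such sequences. For every known array of delays, we determine the minimax regret against an oblivious adversary up to a polylogarithmic factor. It is the sum of the cost of monitoring the competitive arms and a correlation term, which depends only on the fastest way to observe each loss. The fastest way counts even when it requires playing a bad arm. For example, suppose that playing arm $j$ reveals all losses after $\tau_j$ rounds, where $\tau_1\le\dots\le\tau_K\le T$. Then the minimax regret is $\widetilde\Theta\big(\sqrt{T(1+\tau_1)}+(T\tau_{K-1})^{1/3}\big)$. Our algorithm earns back the drift caused by stale information through a momentum trade between two perturbed leaders.
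\end{abstract}

\section{INTRODUCTION}

An action often determines both what we learn and when we learn it. A trader who posts a low asking price hears from the market at once, but may learn little about higher prices. A high asking price is informative about many prices, but only after a wait. An advertiser can show an ad and wait for a purchase, or use the same slot for a survey that earns nothing and is answered immediately. In both examples, feedback that is cheap and slow has to be combined with feedback that is fast and costly.

We use the following model. There are $K\ge2$ arms and $T\ge2$ rounds, and an oblivious adversary fixes losses $\ell_t\in[0,1]^K$. The learner knows an array $d$ of delays $d_t(j,i)\in\{0,1,\dots\}\cup\{\infty\}$. In round $t$ it picks an arm $i_t$ and suffers $\ell_t(i_t)$. For each arm $i$, it receives the triple $(t,i,\ell_t(i))$ at the end of round $t+d_t(i_t,i)$. It observes nothing else. The minimax regret is
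\[
\Rs(d)=\inf_{\text{learner}}\ \sup_{\ell}\ \max_{i}\ \E\Big[\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(i)\big)\Big].
\]
The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\ln(KT)$.

\citet{vdh} introduced arm-dependent delays for nonstochastic experts and bandits. In their full information setting $d_t(j,i)$ does not depend on $j$, and in their concealed bandit setting it is infinite for $j\ne i$. Arrays with entries in $\{0,\infty\}$ are sequences of feedback graphs. In all these cases, each loss can arrive after at most one finite delay. In a general array the learner can also pay for speed, and it has to decide how much speed to buy.

\paragraph{Related Works}
\citet{wo} showed that a constant delay $\tau$ multiplies the full information regret by order $\sqrt{1+\tau}$. For bandits, \citet{cgm}, \citet{thune} and \citet{zs} obtained bounds in which the square root of the total delay is added to the undelayed rate. \citet{mzs} proved a matching lower bound for nonincreasing delay sequences. For a fixed number of experts, the results of \citet{gs} give the minimax regret of every arm-independent delay sequence up to a constant. \citet{vdh} proved upper bounds for arm-dependent delays, building on the decomposition of \citet{gj} into cheating regret and drift.

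Feedback graphs are due to \citet{ms}. \citet{acdk} found the minimax rates for a fixed graph and a long horizon. For sequences of graphs with self-loops, \citet{knvm} give upper bounds in terms of the sum of the independence numbers. The work closest to ours is that of \citet{kc}. They determine the minimax regret up to logarithmic factors for every horizon, for one fixed graph with all self-loops and no delays. Our monitoring complexity extends their allocation problem, which in turn resembles the lower bound of \citet{gl}.

\paragraph{Contributions}
We characterize $\Rs(d)$ through two quantities. Let
\[
N_{s,t}(i)=\{j: s+d_s(j,i)\le t\}
\]
be the set of actions that reveal $\ell_s(i)$ by the end of round $t$. For a nonnegative vector $\pi$ we write $\pi(N)=\sum_{j\in N}\pi(j)$, and $|\pi|$ denotes the sum of all its entries.

Given $x\ge1$ and costs $c_1,\dots,c_T\in[0,1]^K$, call arm $i$ a \emph{contender} at time $t$ if $\sum_{s\le t}c_s(i)\le x$. We call $x$ \emph{feasible} if for all costs there is a plan $\pi_1,\dots,\pi_T\in[0,\infty)^K$ such that
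\begin{equation}\label{eq:feasible}
\sum_{s=1}^T\inner{\pi_s}{c_s}\le x
\qquad\text{and}\qquad
\sum_{s=1}^t\frac1{1+x\,\pi_s(N_{s,t}(i))}\le x ,
\end{equation}
where the second inequality is required whenever $i$ is one of at least two contenders at time $t$. We call the second sum a \emph{blind time}. Informally, \eqref{eq:feasible} says that a budget of $x$ suffices to track the cumulative loss of each contender to accuracy $x$. The \emph{monitoring complexity} $\M(d)$ is the infimum of the feasible numbers.

The number $T$ is always feasible. If $x$ is feasible and $x'\ge x$, then the plan for the costs $cx/x'$ shows that $x'$ is feasible, with blind times still at most $x$.

Next, let $\dm_t(i)=\min\{T,\min_j d_t(j,i)\}$ be the shortest delay with which $\ell_t(i)$ can be observed. The \emph{correlation complexity} is
\[
\C(d)=\max_i\ \max_{\mathcal P}\ \Big(\sum_{J\in\mathcal P}\big|\{t\in J: t+\dm_t(i)\ge\max J\}\big|^2\Big)^{1/2},
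\]
where $\mathcal P$ ranges over the partitions of $[T]$ into intervals. The partition into singletons gives $\C\ge\sqrt T$.

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that every delay array $d$ satisfies
\[
\tfrac1{100}\max\{\M(d),\C(d)\}\ \le\ \Rs(d)\ \le\ C\ln^7(KT)\max\{\M(d),\C(d)\}.
\]
\end{theorem}

Thus two simple adversaries account for the difficulty of every array. One hides a small change to a single arm in independent noise. The other repeats the loss of a single arm for as long as \emph{no} action can reveal it. The theorem has three further consequences.
\begin{itemize}
\item It gives the minimax regret of every sequence of directed feedback graphs, with or without self-loops. We are not aware of an earlier result of this kind, even without delays.
\item Delaying the edges of any such sequence by at most $\tau$ adds only $\tau$ to the regret, up to logarithmic factors, provided each observable loss keeps one undelayed edge.
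\item It yields new rates. Suppose that one arm reveals all losses at once, and two or more other arms reveal them after $\sqrt T$ rounds. Waiting for the slow feedback gives regret $T^{3/4}$, and relying on the fast arm gives $T^{2/3}$. The minimax regret is $\widetilde\Theta(\sqrt T)$.
\end{itemize}
We have not optimized the logarithmic factor, and earlier bounds are sharper in the special cases they solve. Unlike \citet{vdh}, we assume that the delays are known. More precisely, our algorithm needs one feasible number $x\ge\C$, and it needs the matrix $d_t$ at the start of round $t$.

The main technical idea concerns the drift. A learner with stale information loses when the difference between two good arms has a trend. The same trend is a source of profit for a strategy that bets on its continuation. This strategy is linear in the past losses, so it can be run on unbiased estimates of very high variance, obtained from $O(\sqrt T)$ extra fast observations. We prove that its profit pays for all the switches of two perturbed leaders.

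Several ingredients come from earlier work. We use the exponential perturbations of \citet{kv} and the implicit exploration estimates of \citet{knvm} and \citet{neu}. Our monitoring procedure adapts multiplicative updates for online load balancing \citep{aspnes} and online set cover \citep{aaabn}. Restarting when a discarded action recovers, and paying for the restart with negative regret, is an idea from bandit convex optimization \citep{hl,ble}.

Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorem~\ref{th:main}. Section~\ref{sec:special} treats special settings, and Section~\ref{sec:future} lists open problems.

\section{ALGORITHM}\label{sec:alg}

Fix a feasible $x\ge\C$, so that $x\ge\sqrt T$. Let $\Lambda=\lceil20\ln(KT)\rceil$ and $\varphi(z)=1/(1+xz)$.

\subsection{Monitoring}

The plan in \eqref{eq:feasible} may depend on future costs. Algorithm~\ref{alg:monitor} is an online substitute for it. Over an interval of rounds it receives shrinking sets $I_s\subseteq[K]$ with $|I_s|\ge2$, and it returns exploration rates $\nu_s$. The rates have a \emph{standing} part $u_s$, supported on $I_s$, and a \emph{paid} part $p_s$.

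\begin{algorithm}[ht]
\caption{Monitor}\label{alg:monitor}
\begin{algorithmic}[1]
\State Initialize $w(j)=1/K$ and $y(i,t)=1/(KT)$ for all $i,j\in[K]$ and $t\in[T]$
\For{each round $s$ of the interval}
\State Receive $I_s$ and set $u_s(j)=w(j)\id[j\in I_s]$
\State Define $f_s(\nu)=\sum_{i\in I_s}\sum_{t=s}^T y(i,t)\,\varphi\big(\nu(N_{s,t}(i))\big)$
\State Choose $p_s\in\arg\min_{p\ge0}\{\Lambda f_s(u_s+p)+|p|\}$ and output $\nu_s=u_s+p_s$
\State Set $c_s=-\Lambda\nabla f_s(\nu_s)$ and multiply $w(j)$ by $1+c_s(j)/x$ for all $j\in I_s$
\State Multiply $y(i,t)$ by $1+\varphi\big(\nu_s(N_{s,t}(i))\big)/(4x)$ for all $i\in I_s$ and $t\ge s$
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma is proved in Appendix~\ref{app:alg}, by applying feasibility to the prices $c_s$ that the algorithm itself generates.

\begin{lemma}\label{lem:monitor}
For any sequence of input sets, the weights $w(j)$ are nondecreasing and $|w|\le5\Lambda$. Moreover, $|p_s|\le2\Lambda$ and $\sum_s|p_s|\le4\Lambda x$. For every round $t$ of the interval and every $i\in I_t$,
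\[
\sum_{s\le t}\varphi\big(\nu_s(N_{s,t}(i))\big)\le\Lambda x ,
\]
where all sums are over rounds of the interval.
\end{lemma}

\subsection{Levels and Epochs}

Arms that are far behind need less accurate monitoring. We therefore use levels $k=1,\dots,m$, where $m=\lceil\log_2T\rceil\le\Lambda$. For $k\ge0$ let
\[
\theta_k=\frac{2^{-k}}{600\Lambda^2},\quad
\beta_k=\frac{\theta_k}{x},\quad
B_k=\frac{4\Lambda}{\beta_k},\quad
v_k=81\Lambda B_k,\quad
\sigma_k=\frac{768\,v_k^2}{B_k},\quad
H_k=48\Lambda^2\sigma_k .
\]
The last four parameters are proportional to $2^k$, and $H_0=O(\Lambda^7x)$.

Time is divided into epochs. Level $k$ keeps a set $I^k_t$ of arms, which equals $[K]$ in the first round of an epoch. The level is \emph{active} in round $t$ if $|I^k_t|\ge2$. While active, it feeds these sets to its own copy of Algorithm~\ref{alg:monitor} and obtains $\nu^k_t$. An inactive level has $\nu^k_t=0$ and does nothing.

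Let $\mu_t=\sum_k\theta_k\nu^k_t$. In each round the learner draws a fair bit $\xi_t$ and then an exploratory action $j_t\in[K]\cup\{\bot\}$. It plays $j_t$ unless $j_t=\bot$. If $\xi_t=0$, then $j_t=j$ with probability $\mu_t(j)$. The case $\xi_t=1$ is described in Section~\ref{sec:trade}. At the end of round $t$, level $k$ can compute the estimates
\[
\widehat\ell^{\,k}_{s,t}(i)=\frac{2\,\ell_s(i)\,\id[\xi_s=0,\ j_s\in N_{s,t}(i)]}{\mu_s(N_{s,t}(i))+\beta_k},
\qquad
S^k_t(i)=\sum_{s\le t}\widehat\ell^{\,k}_{s,t}(i),
\]
where the sum is over the current epoch. The \emph{estimated gap} of $i\in I^k_t$ is $S^k_t(i)-\min_{j\in I^k_t}S^k_t(j)$. An active level then applies three rules.
\begin{enumerate}
\item An arm with estimated gap at least $2H_k$ is \emph{flagged} at this level for the rest of the epoch.
\item An arm with estimated gap at least $8H_k$ is \emph{removed}. The remaining arms form $I^k_{t+1}$.
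\item If a flagged arm has estimated gap at most $H_k/2$, the level raises an \emph{alarm}.
\end{enumerate}
An alarm at any level ends the epoch. All sets, flags and monitors are then reset.

\subsection{Leaders}

Before the game, the learner draws a level $\kappa$ with $\Pp(\kappa=k)=2^{-k}/(1-2^{-m})$. Quantities written without a level index refer to level $\kappa$. The learner also draws vectors $Z^a,Z^b\in\mathbb R^K$ whose entries are independent standard exponential variables.

Each vector defines a sequence of leaders, denoted by $a_t$ and $b_t$ respectively. We describe $b_t$, and $a_t$ is defined in the same way. An epoch starts with the leader $\arg\max_iZ^b(i)$. At the end of a round $t$ in which level $\kappa$ is active, and after the three rules, let
\[
\widehat P_t(i)=S_t(i)-H\,\id[i\text{ is flagged}]-\sigma Z^b(i).
\]
If $b_t\in I_{t+1}$ and $\widehat P_t(b_t)\le\min_{i\in I_{t+1}}\widehat P_t(i)+80\Lambda B$, then $b_{t+1}=b_t$. Otherwise $b_{t+1}$ is a minimizer of $\widehat P_t$ over $I_{t+1}$. When the level is inactive, both leaders equal its only arm.

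\subsection{Trading}\label{sec:trade}

The \emph{scale} of round $t$ for arm $i$ is $g_t(i)=\lfloor\log_2(1+\dm_t(i))\rfloor$. For an ordered pair $(a,b)$ of arms, the \emph{class} of round $t$ is $(1,g_t(a))$ if $\dm_t(a)\ge\dm_t(b)$, and $(2,g_t(b))$ otherwise. There are at most $\Lambda/3$ scales, and hence at most $\Lambda$ classes. We trade within each class separately, so only missing losses of equal scale matter. They are counted by
\[
\rho_t(i)=\big|\{s\le t: g_s(i)=g_t(i),\ s+\dm_s(i)\ge t\}\big|.
\]

\begin{lemma}\label{lem:overlap}
For every arm $i$ we have $\max_t\rho_t(i)\le x$ and $\sum_{t=1}^T\rho_t(i)\le\Lambda x^2$.
\end{lemma}

The proof is in Appendix~\ref{app:alg}. Each epoch is divided into \emph{segments}, on which the pair $(a_t,b_t)=(a,b)$ is constant. A segment ends after round $t$ if the epoch ends, if a leader changes, or if the segment has become \emph{trending}. Trending means that, for the set $Q$ of its rounds in some class of $(a,b)$,
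\[
\Big|\sum_{s\in Q}\big(\widehat\ell_{s,t}(a)-\widehat\ell_{s,t}(b)\big)\Big|\ge6B .
\]

Let $o_t(i)\in\arg\min_jd_t(j,i)$ be a fastest observer of arm $i$. The learner sets $j_t=j$ with probability $\mu'_t(j)$, where
\[
\mu'_t=\mu_t+\xi_t\,\beta\,\big(e_{o_t(a_t)}+e_{o_t(b_t)}\big)
\]
and $e_j$ is the $j$-th unit vector. Lemma~\ref{lem:monitor} gives $|\mu'_t|\le7\Lambda\theta_0+2\beta\le1/2$.

It remains to define the position $X_t$ of the trade. If $\xi_t=0$ or $a=b$, then $X_t=0$. Otherwise, let $Q_t$ be the set of rounds $s$ of the current segment that are in the class of $t$ and satisfy $\xi_s=1$ and $s+\max\{\dm_s(a),\dm_s(b)\}<t$. Set
\[
Y_t=\sum_{s\in Q_t}\big(\widetilde\ell_{s,t-1}(a)-\widetilde\ell_{s,t-1}(b)\big),
\qquad
\widetilde\ell_{s,t}(i)=\frac{\ell_s(i)\,\id[j_s\in N_{s,t}(i)]}{\mu'_s(N_{s,t}(i))},
\]
and let $X_t$ be $Y_t/(32B)$ clipped to $[-1/4,1/4]$.

If $j_t=\bot$, the learner plays $b_t$ with probability $1/2+X_t/(1-|\mu'_t|)$ and plays $a_t$ otherwise. Write $\bar\ell_t=(\ell_t(a_t)+\ell_t(b_t))/2$ and $\delta_t=\ell_t(a_t)-\ell_t(b_t)$. Given everything drawn before $j_t$, the expected loss in round $t$ is
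\begin{equation}\label{eq:loss}
\lambda_t=\bar\ell_t+\sum_j\mu'_t(j)\big(\ell_t(j)-\bar\ell_t\big)-X_t\delta_t\ \in[0,1].
\end{equation}

\section{UPPER BOUND}\label{sec:upper}

We generate $j_t$ from a uniform variable $U_t$ when $\xi_t=0$, and from a separate uniform variable when $\xi_t=1$. Let $\G$ be the $\sigma$-field generated by all the pairs $(\xi_t,U_t)$. The randomness then has three layers.
\begin{enumerate}
\item $\G$ determines the epochs, sets, flags, rates $\mu_t$ and estimates $\widehat\ell^{\,k}$. It is independent of $(\kappa,Z^a,Z^b)$.
\item $\G$ and $(\kappa,Z^a,Z^b)$ together determine the leaders, the segments, the sets $Q_t$ and the rates $\mu'_t$.
\item Given these two layers, the actions $j_t$ of the rounds with $\xi_t=1$ are independent with laws $\mu'_t$.
\end{enumerate}

A \emph{test set at time $t$} is an interval $\{s,\dots,t\}$, possibly intersected with one class of one pair of arms. Lemmas~\ref{lem:accuracy}--\ref{lem:leader} are proved in Appendix~\ref{app:upper}.

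\begin{lemma}\label{lem:accuracy}
There is an event $\mathcal E\in\G$ with $\Pp(\mathcal E)\ge1-T^{-2}$ on which the following holds for all $t$ and all test sets $Q$ at time $t$.
\begin{enumerate}
\item[(a)] If $Q$ lies in the epoch of $t$, level $k$ is active in round $t$, and $i\in I^k_t$, then
$\big|\sum_{s\in Q}(\widehat\ell^{\,k}_{s,t}(i)-\ell_s(i))\big|\le B_k$.
\item[(b)] For all arms $a,b$, we have $\big|\sum_{s\in Q}(\xi_s-\frac12)(\ell_s(a)-\ell_s(b))\big|\le B_0$.
\end{enumerate}
\end{lemma}

We now condition on $\G$, assume $\mathcal E$, and fix one epoch. We number its rounds $1,\dots,n$, and $I^k_{n+1}$ denotes the set just before the reset. Let
\[
L_t(i)=\sum_{s\le t}\ell_s(i),\qquad L^\star_t=\min_iL_t(i),\qquad D_t(i)=L_t(i)-L^\star_t .
\]

\begin{lemma}\label{lem:survive}
If $0\le t\le n$ and $D_t(i)=0$, then $i\in I^k_{t+1}$ for all $k$. Consequently, at an active level $k$ the estimated gap of every $i\in I^k_t$ is within $2B_k$ of $D_t(i)$.
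\end{lemma}

Condition also on $\kappa$. Let $V_a$ and $V_b$ count the changes of the two leaders inside the epoch. Let $V$ count its segments and $\Vt$ its trending segments, so that $V\le1+\Vt+V_a+V_b$. Let $\Z$ be the event that all entries of $Z^a$ and $Z^b$ are at most $\Lambda$. Then $\Pp(\Z)\ge1-2Ke^{-\Lambda}\ge1-T^{-2}$. The true counterpart of $\widehat P_t$ is
\[
P_t(i)=L_t(i)-H\,\id[i\text{ is flagged by the end of round }t]-\sigma Z^b(i),
\qquad
P^\star_t=\min_{i\in I_{t+1}}P_t(i).
\]

\begin{lemma}\label{lem:leader}
On $\Z$ the following holds for $1\le t\le n$, and likewise for the leaders $a_t$.
\begin{enumerate}
\item[(a)] The arm $b_t$ is neither newly flagged nor removed at the end of round $t$.
\item[(b)] An arm $i$ that is newly flagged at the end of round $t$ has $P_t(i)>P^\star_t+v$.
\item[(c)] $P_t(b_t)\le P^\star_t+v$.
\item[(d)] $-2H\le\sum_{s\le t}\ell_s(b_s)-L^\star_t\le\sigma\Lambda+v(1+V_b)$. If level $\kappa$ raises an alarm, then the upper bound for $t=n$ can be lowered by $H/3$.
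\end{enumerate}
\end{lemma}

Each change of leader thus costs at most $v$. The next two lemmas show that the trade pays for these changes. Both use the following observation. If $Q$ is the set of rounds of one class in an initial part of a segment, then
\begin{equation}\label{eq:segment}
\Big|\sum_{s\in Q}\delta_s\Big|\le6B+2B+1\le9B .
\end{equation}
This is trivial if $a=b$. Otherwise the level is active and the segment was not trending one round earlier, so Lemma~\ref{lem:accuracy}(a) applies.

\begin{lemma}\label{lem:switch}
With expectations taken over $Z^a$ and $Z^b$,
\[
v\,\E\big[(V_a+V_b)\id_\Z\big]\le\frac B{64}\Big(2+\E\big[\Vt\id_\Z\big]\Big).
\]
\end{lemma}

\begin{proof}
Fix $Z^a$ and let $A_t(i)=L_t(i)-\sum_{s\le t}\ell_s(a_s)$. Starting from time $0$, define the \emph{checkpoints} of arm $i$ as the successive times at which $A_t(i)$ has moved by at least $19\Lambda B$ since the previous such time. Let $\mathcal T$ be the set of pairs $(i,t)$ such that $1\le t<n$ is a checkpoint of $i$, $i\in I_{t+1}$, and $|I_{t+1}|\ge2$. This set does not depend on $Z^b$. Define the margin
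\[
\gamma_t(i)=\min_{j\in I_{t+1}\setminus\{i\}}P_t(j)-P_t(i).
\]

\emph{Step 1: on $\Z$, we have $V_b\le|\{(i,t)\in\mathcal T:|\gamma_t(i)|\le v\}|$.}
Suppose the leader changes from $j$ to $i$ after round $t_2<n$. Let $t_1$ be the time of the previous change, or $0$ if there is none. By the rule for leaders and Lemma~\ref{lem:leader}(a),
\[
P_{t_1}(j)-P_{t_1}(i)\le2B,\qquad P_{t_2}(j)-P_{t_2}(i)>80\Lambda B-2B,
\]
and $j$ is neither newly flagged nor removed during $(t_1,t_2]$. Let $t$ be the last time in $(t_1,t_2]$ at which $i$ or $j$ has a checkpoint or $i$ is newly flagged. Set $t=t_1$ if there is no such time. Each of $A(i)$ and $A(j)$ changes by less than $38\Lambda B$ between $t$ and $t_2$. Hence
\[
P_t(j)-P_t(i)>4\Lambda B-2B\ge2B .
\]
It follows that $t>t_1$ and $j=b_t$. Lemma~\ref{lem:leader}(c) now gives $P^\star_t\le P_t(i)<P_t(j)\le P^\star_t+v$. By Lemma~\ref{lem:leader}(b), $i$ is not newly flagged at time $t$. So $(i,t)$ or $(j,t)$ belongs to $\mathcal T$, and both margins lie in $[-v,v]$. Different changes have disjoint intervals $(t_1,t_2]$, which proves the claim.

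\emph{Step 2: small margins are rare.}
The margin $\gamma_t(i)$ is $\sigma Z^b(i)$ plus a term that does not involve $Z^b(i)$. A standard exponential variable $Z$ satisfies $\Pp(Z\ge z-h)\le e^h\Pp(Z>z)$ for all real $z$ and all $h\ge0$. Therefore
\[
\Pp\big(|\gamma_t(i)|\le v\big)\le\big(e^{2v/\sigma}-1\big)\Pp\big(\gamma_t(i)>v\big)\le\frac{3v}\sigma\,\Pp\big(\gamma_t(i)>v\big).
\]

\emph{Step 3: we always have $|\{(i,t)\in\mathcal T:\gamma_t(i)>v\}|\le V$.}
Since $v>80\Lambda B+2B$, the inequality $\gamma_t(i)>v$ forces $b_{t+1}=i$. Assign the pair $(i,t)$ to the segment containing round $t+1$. Summing \eqref{eq:segment} over the classes shows that, throughout this segment, $A(i)$ stays within $9\Lambda B$ of its value just before the segment. Its values at consecutive checkpoints differ by at least $19\Lambda B$. So each segment receives at most one pair.

The three steps give $\E[V_b\id_\Z]\le(3v/\sigma)\E[V]$. By symmetry the same bound holds for $V_a$. Write $W=\E[(V_a+V_b)\id_\Z]$. Since $V\le T$ and $\Pp(\Z^c)\le T^{-2}$,
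\[
W\le\frac{6v}\sigma\Big(2+\E[\Vt\id_\Z]+W\Big).
\]
The lemma follows from $6v/\sigma\le1/2$ and $12v^2/\sigma=B/64$.
\end{proof}

We next need a standard Freedman-type inequality. Let $\zeta_s\in[0,2/\beta]$ be adapted, with conditional second moments at most $2\psi_s/\beta$ for predictable $\psi_s$. Then, with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:freedman}
\Big|\sum_s\big(\zeta_s-\E[\zeta_s\mid\text{past}]\big)\Big|\le\sum_s\psi_s+\frac{2\Lambda}\beta .
\end{equation}
Indeed, $e^z\le1+z+z^2$ for $|z|\le1$. Hence $\exp\big(\frac\beta2\sum_s[\pm(\zeta_s-\E[\zeta_s\mid\text{past}])-\psi_s]\big)$ is a supermartingale for either sign, and Markov's inequality applies.

\begin{lemma}\label{lem:trade}
Conditionally on $\G$, $\kappa$, $Z^a$ and $Z^b$,
\[
\E\Big[\sum_{t=1}^nX_t\delta_t\Big]\ge\frac B{64}\Vt-\frac B{32}(2+V_a+V_b)-\frac n{T^2}.
\]
\end{lemma}

\begin{proof}
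A segment with $a=b$ contributes nothing and is not trending. Fix a segment with $a\ne b$ and a class. Let $Q'$ be the set of rounds of this segment and class that have $\xi_s=1$. For $t\in Q'$, let $\Delta_t=\sum_{s\in Q',\,s\le t}\delta_s$. By \eqref{eq:segment} and Lemma~\ref{lem:accuracy}(b), $|\Delta_t|\le11B/2$.

For $s\in Q_t$ and $i\in\{a,b\}$ we have $o_s(i)\in N_{s,t-1}(i)$. Hence
\[
\mu'_s(N_{s,t-1}(i))\ge\beta+\theta\,\nu^\kappa_s(N_{s,t-1}(i))=\frac\beta{\psi_s},
\qquad\text{where }\psi_s=\varphi\big(\nu^\kappa_s(N_{s,t-1}(i))\big).
\]
Thus $\widetilde\ell_{s,t-1}(i)$ is unbiased, lies in $[0,1/\beta]$, and has second moment at most $\psi_s/\beta$. In particular, $\E[Y_t]=\sum_{s\in Q_t}\delta_s$. The rounds $s\le t$ in $Q'\setminus Q_t$ are all counted by $\rho_t(a)$ if the class has first coordinate $1$, and by $\rho_t(b)$ otherwise. So, by Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:missing}
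\big|\E[Y_t]-\Delta_t\big|\le\max\{\rho_t(a),\rho_t(b)\}\le x\le B/2 .
\end{equation}

Lemma~\ref{lem:monitor} gives $\sum_s\psi_s\le\Lambda x\le\Lambda/\beta$. Applying \eqref{eq:freedman} to both arms, we get $|Y_t|\le6B+2B$ with probability at least $1-4e^{-\Lambda}$. On that event there is no clipping. Since $|Y_t|\le T/\beta$ always holds, $\E[X_t]$ is within $T^{-2}$ of $\E[Y_t]/(32B)$.

Finally, we have the elementary identity
\[
\sum_{t\in Q'}\delta_t\Delta_t=\frac12\Big(\sum_{t\in Q'}\delta_t\Big)^2+\frac12\sum_{t\in Q'}\delta_t^2\ge0 .
\]
In a trending segment, Lemma~\ref{lem:accuracy}(a) shows that some class has $|\sum_{s\in Q}\delta_s|\ge4B$. For that class, Lemma~\ref{lem:accuracy}(b) gives $|\sum_{s\in Q'}\delta_s|\ge B$. Summing over classes and segments and using \eqref{eq:missing},
\[
\E\Big[\sum_tX_t\delta_t\Big]\ge\frac1{32B}\Big(\frac{B^2}2\Vt-\sum_t\big(\rho_t(a_t)+\rho_t(b_t)\big)\Big)-\frac n{T^2}.
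\]
The two leaders visit at most $1+V_a$ and $1+V_b$ arms. By Lemma~\ref{lem:overlap}, the last sum is therefore at most $(2+V_a+V_b)\Lambda x^2\le(2+V_a+V_b)B^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
We first bound the terms of \eqref{eq:loss} over the fixed epoch, on the event $\Z$. Let $\alpha_k\in\{0,1\}$ indicate whether level $k$ raises an alarm. By Lemma~\ref{lem:leader}(d),
\[
\sum_t\bar\ell_t-L^\star_n\le\sigma\Lambda+v+\frac v2(V_a+V_b)-\frac H3\alpha_\kappa .
\]

Consider the standing exploration of arm $j$ at level $k$. It lasts for an initial interval $1,\dots,e$ of the epoch, and its rate is nondecreasing. Arm $j$ was not removed before round $e$, so Lemma~\ref{lem:survive} gives $D_e(j)\le8H_k+2B_k+1\le9H_k$. By Lemma~\ref{lem:leader}(d), for every $0\le s<e$,
\[
\sum_{t=s+1}^e\big(\ell_t(j)-\bar\ell_t\big)\le9H_k+3H+\frac v2(V_a+V_b).
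\]
A nondecreasing rate is a nonnegative combination of the indicators of these suffixes, and the coefficients sum to its final value. Since $|w|\le5\Lambda$, the total cost of standing exploration is at most
\[
\sum_{k=1}^m5\Lambda\theta_k\Big(9H_k+3H+\frac v2(V_a+V_b)\Big)\le\frac{3H_0}{40}+\frac H{40\Lambda}+\frac v4(V_a+V_b).
\]
Paid exploration costs at most $4\Lambda x\sum_k\theta_k\le x$. Playing the fastest observers costs at most $2\beta n\le n/x$.

We add these bounds and use Lemma~\ref{lem:trade}. On $\Z$, the expectation of $\sum_t\lambda_t-L^\star_n$ given the first two layers is at most
\[
2\sigma\Lambda+\Big(v(V_a+V_b)-\frac B{64}\Vt\Big)+\frac{3H_0}{40}+\frac H{40\Lambda}-\frac H3\alpha_\kappa+\frac nx+\frac n{T^2}.
\]
Now multiply by $\id_\Z$ and integrate over $Z^a,Z^b$. Lemma~\ref{lem:switch} bounds the contribution of the bracket by $B/32$. Since $\Pp(\Z)\ge3/4$, the result is at most
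\[
3\sigma_\kappa\Lambda+\frac{3H_0}{40}+\frac{H_\kappa}{40\Lambda}-\frac{H_\kappa}4\alpha_\kappa+\frac nx+\frac n{T^2}.
\]
Next we integrate over $\kappa$, using $1\le2^k\Pp(\kappa=k)\le2$ and $m\le\Lambda$. The first three terms contribute at most $6\Lambda^2\sigma_0+H_0/8=H_0/4$. Thus, on $\mathcal E$,
\[
\E\Big[\id_\Z\Big(\sum_t\lambda_t-L^\star_n\Big)\,\Big|\,\G\Big]\le\frac{H_0}4\Big(1-\max_k\alpha_k\Big)+\frac nx+\frac n{T^2}.
\]
Every epoch except possibly the last ends with an alarm. The sum of $L^\star_n$ over the epochs is at most the total loss of any fixed arm. The complement of $\mathcal E\cap\Z$ contributes at most $2/T$ to the expected regret. So the expected regret is at most $H_0/4+T/x+3/T=O(\Lambda^7x)$. Taking $x=2\max\{\M,\C\}$ completes the proof.
\end{proof}

\section{LOWER BOUND}\label{sec:lower}

Define $\Ri(d)$ like $\Rs(d)$, except that the $\ell_t(i)$ are independent Bernoulli variables and the supremum is over their means. Clearly $\Ri(d)\le\Rs(d)$. We also write $\dm$ for the array whose entry at $(t,j,i)$ is $\dm_t(i)$. This is the full information game of \citet{vdh} in which every loss arrives as early as it can. It is easier than the original game, so $\Rs(\dm)\le\Rs(d)$.

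The lower bound in Theorem~\ref{th:main} follows from the next two lemmas and from $\C\ge1$. The first is the block argument of \citet{wo} and \citet{mzs}, applied to one arm.

\begin{lemma}\label{lem:lowerC}
$\Rs(\dm)\ge\C/7$.
\end{lemma}

\begin{proof}
Take an arm $i$ and a partition that attain $\C$. Let $J^\circ=\{t\in J:t+\dm_t(i)\ge\max J\}$, and draw independent uniform signs $\epsilon_J$. Set $\ell_t(i)=(1+\epsilon_J)/2$ for $t\in J^\circ$, and set all other losses to $1/2$. No action taken during $J$ can depend on $\epsilon_J$, so the learner's expected loss is $T/2$. With $\Sigma=\sum_J\epsilon_J|J^\circ|$, the best arm has expected loss $T/2-\E|\Sigma|/4$. We have $\E\Sigma^2=\C^2$ and $\E\Sigma^4\le3\C^4$. H\"older's inequality gives $\E|\Sigma|\ge(\E\Sigma^2)^{3/2}/(\E\Sigma^4)^{1/2}\ge\C/\sqrt3$.
\end{proof}

\begin{lemma}\label{lem:lowerM}
$\M\le\max\{1,100\,\Ri(d)\}$.
\end{lemma}

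\begin{proof}
Let $x\ge1$, and suppose that some learner has regret at most $x/100$ on all independent Bernoulli losses. We show that $x$ is feasible.

Fix costs $c$, and let $t_0$ be the last time at which there is a contender. Under $\Pp_0$, the loss $\ell_s(j)$ has mean $1/2+c_s(j)/100$ for $s\le t_0$ and is zero afterwards. Put $\pi_s(j)=\frac12\Pp_0(i_s=j)$ for $s\le t_0$, and $\pi_s=0$ afterwards. The regret against a contender at time $t_0$ is at least $(2\sum_s\inner{\pi_s}{c_s}-x)/100$. Therefore $\sum_s\inner{\pi_s}{c_s}\le x$.

Let $i\ne i'$ be contenders at time $t$, and let $z_s=\pi_s(N_{s,t}(i))$. Suppose for a contradiction that $W=\sum_{s\le t}\varphi(z_s)>x$. Set
\[
\varepsilon_s=\frac{x\,\varphi(z_s)}{10\,W}\le\frac1{10},
\qquad\text{so that}\qquad\sum_{s\le t}\varepsilon_s=\frac x{10}.
\]
Define $\Pp_\pm$ from $\Pp_0$ by shifting the mean of $\ell_s(i)$ by $\pm\varepsilon_s$ for $s\le t$, and setting all losses after round $t$ to zero.

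Consider a record that lists the learner's random seed and then, for each $s=1,\dots,t$ in order, the action $i_s$, the losses of the arms other than $i$, and also $\ell_s(i)$ if $i_s\in N_{s,t}(i)$. Each action is a function of the preceding part of the record. All means up to round $t$ lie in $[1/4,3/4]$, where a shift by $\varepsilon$ has Kullback--Leibler divergence at most $6\varepsilon^2$. By the chain rule and the inequality $z\varphi(z)\le1/x$, the laws of the record satisfy
\[
\mathrm{KL}(\Pp_0\,\|\,\Pp_\pm)\le\sum_{s\le t}2z_s\cdot6\varepsilon_s^2\le\frac{12\,x}{100\,W}\le\frac18 .
\]
By Pinsker's inequality, each of $\Pp_\pm$ is within $1/4$ of $\Pp_0$ in total variation on the record. Hence $\Pp_-(i_s\ne i)+\Pp_+(i_s=i)\ge1/2$ for all $s\le t$.

The regret against $i$ under $\Pp_-$ is at least $\sum_s\varepsilon_s\Pp_-(i_s\ne i)-x/100$. The regret against $i'$ under $\Pp_+$ is at least $\sum_s\varepsilon_s\Pp_+(i_s=i)-x/100$. Their sum is at least $x/20-2x/100=3x/100$. By assumption it is at most $2x/100$, a contradiction.
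\end{proof}

\section{SPECIAL SETTINGS}\label{sec:special}

Theorem~\ref{th:main} and Lemmas~\ref{lem:lowerC} and~\ref{lem:lowerM} split every game into a stochastic game and a full information game.

\begin{corollary}
Every array satisfies $\Rs(d)=\widetilde\Theta\big(\Ri(d)+\Rs(\dm)\big)$.
\end{corollary}

The remaining statements are proved in Appendix~\ref{app:special}. We begin with delays that do not change over time.

\begin{corollary}\label{cor:fixed}
Suppose $d_t(j,i)=d(j,i)$ for all $t$, and let $\tau=\min\{T,\,1+\max_i\min_jd(j,i)\}$. Then $\Rs(d)=\widetilde\Theta\big(\M(d)+\sqrt{\tau T}\big)$.
\end{corollary}

For any array $d$, let $d^0$ be obtained by replacing its finite entries by zero. This is the underlying sequence of feedback graphs.

\begin{corollary}\label{cor:graphs}
We have $\Rs(d^0)=\widetilde\Theta\big(\M(d^0)+\sqrt T\big)$. Suppose that all finite entries of $d$ are at most $\tau$, and that all finite values of $\min_jd_t(j,i)$ are at most $\tau_0$. Then
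\[
\Rs(d)=\widetilde O\big(\Rs(d^0)+\tau+\sqrt{\tau_0T}\big).
\]
\end{corollary}

Next, suppose that the whole loss vector is revealed after a delay set by the arm played. Only the fastest and the second slowest arm turn out to matter.

\begin{corollary}\label{cor:played}
Suppose $d_t(j,i)=\tau_j$, where $0\le\tau_1\le\dots\le\tau_K\le T$. Then
\[
\Rs(d)=\widetilde\Theta\Big(\sqrt{T(1+\tau_1)}+(T\tau_{K-1})^{1/3}\Big).
\]
\end{corollary}

This setting also shows that the adversary must be oblivious. For the array in the next proposition, Corollary~\ref{cor:played} gives $\Rs(d)=\widetilde\Theta(\sqrt T)$.

\begin{proposition}\label{prop:adaptive}
In the setting of Corollary~\ref{cor:played}, let $K=3$, $\tau_1=0$, $\tau_2=\tau_3=\tau$ and $T=\tau^3$. An adversary that sees the learner's past actions can force
\[
\E\Big[\sum_t\ell_t(i_t)-\min_i\sum_t\ell_t(i)\Big]\ge\frac{T^{2/3}}{20}.
\]
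\end{proposition}

\section{FUTURE WORK}\label{sec:future}

Our algorithm uses the matrix $d_t$ before acting in round $t$. It remains open which families of arrays admit the same regret when this matrix is concealed. We also do not know whether $\M$ can be approximated in polynomial time, or what the smallest possible logarithmic factor in Theorem~\ref{th:main} is. Finally, Proposition~\ref{prop:adaptive} shows that adaptive adversaries require a different complexity measure.

\appendix

\section{DETAILS OF SECTION \ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
Let $w_s$ and $y_s$ be the weights at the start of round $s$, and let $F_s=\sum_{r\le s}f_r(\nu_r)$. The function $f_s$ is nonnegative, convex, and nonincreasing in each coordinate. So the minimizer $p_s$ exists, and its optimality conditions give $c_s\in[0,1]^K$ and $\inner{c_s}{p_s}=|p_s|$. In particular, all weights are nondecreasing. Since $-z\varphi'(z)\le\varphi(z)$,
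\begin{equation}\label{eq:price}
\inner{c_s}{u_s}+|p_s|=\inner{c_s}{\nu_s}\le\Lambda f_s(\nu_s).
\end{equation}
The updates therefore give
\begin{equation}\label{eq:weights}
|y_{s+1}|=1+\frac{F_s}{4x},\qquad|w_{s+1}|\le1+\frac{\Lambda F_s}x .
\end{equation}

We prove by induction that $F_s\le4x$, starting from the empty sum. Suppose that $F_{s-1}\le4x$. Then $|y_s|\le2$ and $|w_s|\le5\Lambda$. Since $x\ge1$, we also have $|w_{s+1}|\le2|w_s|\le10\Lambda$. Recall that $1+z\ge2^z$ on $[0,1]$. For every $s'\le s$ and $i\in I_{s'}$, we obtain
\[
\sum_{r\le s'}c_r(i)\le x\log_2\big(Kw_{s'+1}(i)\big)\le x\log_2(10\Lambda K)\le\Lambda x .
\]
Consider the costs $c_r/\Lambda$ for the rounds $r\le s$ of the interval, and zero costs in all other rounds. For these costs, all arms of $I_{s'}$ are contenders at time $s'$, and there are at least two of them. Feasibility yields a plan $\pi$ such that
\[
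\sum_{r\le s}\inner{\pi_r}{c_r}\le\Lambda x,
\qquad
\sum_{r\le s'}\varphi\big(\pi_r(N_{r,s'}(i))\big)\le x\quad\text{for all }s'\le s,\ i\in I_{s'} .
\]

A pair $(i,t)$ appears in $f_r$ only if $r\le t$ and $i\in I_r$. Let $s'$ be the last such round up to $s$. For $r\le s'$ we have $N_{r,t}(i)\supseteq N_{r,s'}(i)$ and $y_r(i,t)\le y_s(i,t)$. So the pair contributes at most $x\,y_s(i,t)$ to $\sum_{r\le s}f_r(\pi_r)$. This sum is therefore at most $2x$. By convexity,
\[
f_r(\nu_r)\le f_r(\pi_r)+\frac{\inner{c_r}{\pi_r-\nu_r}}\Lambda\le f_r(\pi_r)+\frac{\inner{c_r}{\pi_r}}\Lambda .
\]
Summing gives $F_s\le3x$, which completes the induction.

Now \eqref{eq:weights} gives $|w|\le5\Lambda$ and $|y|\le2$ at all times. Since $f_s\le|y_s|$, \eqref{eq:price} gives $|p_s|\le2\Lambda$ and $\sum_s|p_s|\le4\Lambda x$. Finally, let $i\in I_t$. The bound $y_{t+1}(i,t)\le2$ implies
\[
\sum_{s\le t}\varphi\big(\nu_s(N_{s,t}(i))\big)\le4x\log_2(2KT)\le\Lambda x .\qedhere
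\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
A partition whose first interval is $[t]$ shows that $\rho_t(i)\le\C\le x$.

Fix a scale $g$. Cut $[T]$ into blocks of length $2^g$, the last possibly shorter. Let $h_l$ be the number of rounds of scale $g$ in block $l$, with $h_l=0$ for $l\le0$. These rounds satisfy $2^g-1\le\dm_t(i)<2^{g+1}$. The lower bound shows that they are all counted in the definition of $\C$, so $\sum_lh_l^2\le\C^2$. The upper bound shows that a round counted by $\rho_t(i)$ lies in the block of $t$ or in one of the two preceding blocks. Hence
\[
\sum_{t:\,g_t(i)=g}\rho_t(i)\le\sum_lh_l(h_l+h_{l-1}+h_{l-2})\le3\C^2 .
\]
Summing over the at most $\Lambda/3$ scales proves the lemma.
\end{proof}

\section{DETAILS OF SECTION \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
Fix $k$, $i$, $t$ and a test set $Q$ at time $t$, all deterministic. Use the filtration generated by the pairs $(\xi_s,U_s)$, and let
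\[
\psi_s=\frac{\beta_k}{\mu_s(N_{s,t}(i))+\beta_k}\le\varphi\big(\nu^k_s(N_{s,t}(i))\big).
\]
The variable $\widehat\ell^{\,k}_{s,t}(i)$ lies in $[0,2/\beta_k]$. Its conditional mean is $(1-\psi_s)\ell_s(i)$, and its conditional second moment is at most $2\psi_s/\beta_k$. By \eqref{eq:freedman}, with probability at least $1-2e^{-\Lambda}$,
\[
\Big|\sum_{s\in Q}\big(\widehat\ell^{\,k}_{s,t}(i)-\ell_s(i)\big)\Big|\le2\sum_{s\in Q}\psi_s+\frac{2\Lambda}{\beta_k}.
\]
Whenever the conditions of (a) hold, Lemma~\ref{lem:monitor} gives $\sum_{s\in Q}\psi_s\le\Lambda x\le\Lambda/\beta_k$. The right-hand side is then at most $B_k$.

Since $B_0\ge\Lambda\sqrt T$, Hoeffding's inequality shows that each instance of (b) fails with probability at most $2e^{-\Lambda}$.

There are at most $2\Lambda K^2T^2$ choices of $(t,Q)$, and so at most $4\Lambda^2K^4T^2$ events in total. Since $\Lambda\le(KT)^3$ and $e^{-\Lambda}\le(KT)^{-20}$, the union bound gives a failure probability of at most $T^{-2}$.
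\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
By Lemma~\ref{lem:accuracy}(a), the estimated gap of $i$ at an active level $k$ is at most $D_t(i)+2B_k$. If $I^k_t$ contains an arm with $D_t=0$, it is also at least $D_t(i)-2B_k$. So it suffices to prove the first statement, which we do by downward induction on $k$.

Level $m$ removes no arm, because $T+2B_m<8H_m$. Assume the statement for level $k\ge2$. Suppose that $D_t(i)=0$, and that level $k-1$ removed $i$ at the end of a round $s\le t$. Then $D_s(i)\ge4H_k-2B_{k-1}>1$. Since $D(i)$ changes by at most one per round, there is a time $t'$ with $s<t'<t$ and $0<D_{t'}(i)\le1$.

By the induction hypothesis, $I^k_s$ and $I^k_{t'}$ each contain $i$ and an arm that is best at that time. That arm differs from $i$, so level $k$ is active in both rounds. In round $s$, the estimated gap of $i$ at level $k$ is at least $4H_k-3B_k\ge2H_k$. So $i$ is flagged by then. In round $t'$ its estimated gap is at most $1+2B_k\le H_k/2$. The epoch thus ends at $t'<n$, a contradiction.
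\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
We use the inequality $v+\sigma\Lambda+2B+1<H$. For $0\le t\le n$, Lemma~\ref{lem:survive} and the event $\Z$ give
\begin{equation}\label{eq:pstar}
L^\star_t-H-\sigma\Lambda\le P^\star_t\le L^\star_t .
\end{equation}
The rule for leaders and Lemma~\ref{lem:accuracy}(a) give
\begin{equation}\label{eq:near}
P_{t-1}(b_t)\le P^\star_{t-1}+80\Lambda B+2B\le P^\star_{t-1}+v-1 .
\end{equation}
This also holds trivially if $t=1$ or if the level is inactive.

(a) By \eqref{eq:pstar} and \eqref{eq:near}, $D_{t-1}(b_t)\le v+\sigma\Lambda+H$. The estimated gap of $b_t$ in round $t$ exceeds this by at most $2B+1$. It is therefore less than $2H$.

(b) A newly flagged arm has $D_t(i)\ge2H-2B$. Hence $P_t(i)\ge L^\star_t+H-2B-\sigma\Lambda>P^\star_t+v$.

(c) Let $i\in I_{t+1}\subseteq I_t$ attain $P^\star_t$. By (a) and (b), neither $b_t$ nor $i$ is newly flagged. So $P_t(b_t)-P_t(i)\le P_{t-1}(b_t)-P_{t-1}(i)+1\le v$, by \eqref{eq:near}.

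(d) By (a), $P_s(b_s)-P_{s-1}(b_s)=\ell_s(b_s)$. Summing over $s$,
\[
\sum_{s\le t}\ell_s(b_s)=P_t(b_t)-P_0(b_1)+\sum_{s<t}\big(P_s(b_s)-P_s(b_{s+1})\big).
\]
A term of the last sum vanishes unless the leader changes. In that case it is positive by (a) and the rule for leaders, and it is at most $v$ by (c). Also $0\le-P_0(b_1)\le\sigma\Lambda$. Therefore
\[
P^\star_t\le\sum_{s\le t}\ell_s(b_s)\le P^\star_t+\sigma\Lambda+v(1+V_b),
\]
and \eqref{eq:pstar} gives both bounds. If level $\kappa$ raises an alarm, some flagged arm $i\in I_{n+1}$ has $D_n(i)\le H/2+2B$, by Lemma~\ref{lem:survive}. Then $P^\star_n\le L^\star_n-H/2+2B\le L^\star_n-H/3$.
\end{proof}

\section{DETAILS OF SECTION \ref{sec:special}}\label{app:special}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
In the definition of $\C$, an interval $J$ has at most $\min\{|J|,\tau\}$ counted rounds. So $\C^2\le\tau T$. For an arm attaining the maximum in the definition of $\tau$, blocks of length $\tau$ give $\C^2\ge\lfloor T/\tau\rfloor\tau^2\ge\tau T/2$. Now apply Theorem~\ref{th:main}.
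\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
Taking zero costs and $t=T$ in \eqref{eq:feasible} shows that each arm has at most $\M(d^0)$ rounds in which no action reveals its loss. Apart from these rounds, an interval $J$ has at most $\min\{|J|,1+\tau_0\}$ counted rounds in the definition of $\C(d)$. By the triangle inequality,
\[
\C(d)\le\M(d^0)+\sqrt{(1+\tau_0)T}.
\]
Applied to $d^0$ with $\tau_0=0$, this inequality and Theorem~\ref{th:main} prove the first claim.

For $s\le t-\tau$, the sets $N_{s,t}(i)$ are the same under $d$ and $d^0$. Passing from $d^0$ to $d$ thus increases each blind time by at most $\tau$. By the scaling remark after \eqref{eq:feasible}, if $x$ is feasible for $d^0$ then $x+\tau$ is feasible for $d$. So $\M(d)\le\M(d^0)+\tau$, and Theorem~\ref{th:main} gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:played}]
By Corollary~\ref{cor:fixed}, it suffices to estimate $\M$. Write $\tau=\tau_{K-1}$.

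For the upper bound, let $x=3\max\{\sqrt T,\tau_1,(T\tau)^{1/3}\}$ and fix costs. Let $t_0$ be the last time with at least two contenders. One of these contenders is an arm $j\le K-1$. Take $\pi_s=\frac12e_j+\frac x{2T}e_1$ for $s\le t_0$, and $\pi_s=0$ afterwards. This plan costs at most $x$. For $t\le t_0$, split the rounds $s\le t$ according to whether $t-s<\tau_1$, $\tau_1\le t-s<\tau$, or $t-s\ge\tau$. The blind time is then at most
\[
\tau_1+\frac{2T\tau}{x^2}+\frac{2T}x\le x .
\]
So $x$ is feasible. Since $\tau_1\le\sqrt{T\tau_1}$, this gives the upper bound.

For the lower bound we may assume $\tau\ge\sqrt T$, since otherwise $(T\tau)^{1/3}\le\sqrt T$. Let $x$ be feasible. Give cost $0$ to arms $K-1$ and $K$ and cost $1$ to all other arms, and take a plan satisfying \eqref{eq:feasible}. There are at least $T/(2\tau)$ disjoint windows of $\tau$ rounds. On one of them the plan costs at most $2\tau x/T$. Let $t$ be the last round of that window. For $s$ in the window, $N_{s,t}(K)$ contains only arms of cost $1$. Jensen's inequality applied to the blind time of arm $K$ gives $x\ge\tau/(1+2x^2/T)$. Hence
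\[
x\ge\min\{\tau/2,(T\tau/4)^{1/3}\}\ge(T\tau)^{1/3}/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Arm $1$ always has loss $1$, and arm $2$ always has loss $1/2$. Cut time into $h=\tau^2$ blocks of length $\tau$, and draw independent uniform signs $\epsilon_l$. In block $l$, arm $3$ has loss $(1+\epsilon_l)/2$ up to and including the first round in which arm $1$ is played. It has loss $1/2$ in the rest of the block.

Let $n_l\le\tau$ be the length of the first part of block $l$. Neither $n_l$ nor the actions in that part depend on $\epsilon_l$. So, if arm $1$ is played $n$ times in total, the learner's expected loss is $T/2+\E[n]/2$. The sum $\Sigma=\sum_l\epsilon_ln_l$ has mean zero, so the expected regret is at least $\E[n]/2+\E|\Sigma|/4$.

If $\E[n]\ge h/2$, we are done. Otherwise, at least $h/2$ blocks have $n_l=\tau$ in expectation, and so $\E\Sigma^2=\E\sum_ln_l^2\ge h\tau^2/2$. Adding the $l$-th term of $\Sigma$ increases its fourth moment by at most $(6(l-1)+1)\tau^4$. Hence $\E\Sigma^4\le3h^2\tau^4$. H\"older's inequality now gives $\E|\Sigma|\ge\tau\sqrt{h/24}\ge T^{2/3}/5$.
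\end{proof}

\end{document}
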